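\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\Bhat}{\hat{B}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\tti}{{2,\infty}}
\newcommand{\CCA}{\operatorname{CCA}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Op}[1]{O_P\!\left( #1 \right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of the convergence rate for canonical correlation
between a network and its node covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Association between a network and its node covariates can be measured by
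applying regularized canonical correlation analysis directly to the adjacency
matrix. Fuchs-Krei{\ss} and Levin bounded the distance between this statistic
and the canonical correlation that would be computed from the latent positions
of a random dot product graph. Their proof compares singular subspaces and
rests on ten lemmas. Here, we derive their theorem from one deterministic
inequality, which is proved by an orthogonal decomposition and completing a
square. No perturbation theorem is used. The argument also removes one
concentration assumption, all of the growth conditions and one term of the
rate. We include short treatments of their three other estimators as well.
\end{abstract}

\section{Introduction} \label{sec:intro}

The vertices of an observed network often carry measurements of their own:
people have demographic profiles, proteins have functional annotations and web
pages have text. Before modeling such data, one would like to know whether the
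measurements bear any relation to the pattern of edges \citep{FH15,LSPV19}.
Under the random dot product graph \citep[RDPG;][]{A18}, edges are governed by
unobserved low-dimensional vectors, one per vertex, and the question becomes
whether these vectors are correlated with the covariates.

\citet{FL25} proposed and analyzed four ways of answering this question. Three
of them start from an estimate of the latent vectors. The fourth applies
regularized canonical correlation analysis (CCA) to the adjacency matrix
itself, and so needs neither an embedding nor a choice of dimension. Its
guarantee, their Theorem~3.13, is the last and most technically demanding of
their main results, and is the theorem that we set out to reprove.

Our approach is to ask what the regularized, whitened adjacency matrix does to
the length of a single vector. A vector orthogonal to the centered latent
positions sees only the edge noise, which the regularization suppresses. A
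vector in their span can be fit cheaply by ridge regression on the columns of
the centered adjacency matrix, and this forces its length to be nearly
preserved. The theorem follows from these two facts and the triangle
inequality.

\paragraph{Contribution}
We give a short, elementary proof of Theorem~3.13 of \citet{FL25}, in the
stronger form of Theorem~\ref{thm:fullnet} below. The entire proof is in
Appendix~\ref{apx:fullnet}. For completeness, we also reprove their results
for plug-in CCA and the group LASSO at full strength, and give a corrected form
of their ridge regression bound, which needs an extra condition when the
penalty diverges.

\subsection{Prior Work}

The only earlier proof of the full-network theorem known to us is the original
one \citep[Appendices C and E]{FL25}. It introduces a pseudoinverse version of
CCA for the expected adjacency matrix and locates the singular values of the
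observed and expected matrices. It then aligns their leading singular subspaces
using the $\sin\Theta$ theorem of \citet{CZ18}, and passes the aligning rotation
through two different powers of the singular values. None of these steps is
needed here. We retain two elementary observations from that proof: the
whitened covariate matrix has norm one, and the regularizer bounds the factor
by which whitening can amplify the edge noise.

The geometric description of canonical correlations, and their stability under
perturbations that preserve rank, are classical \citep{BG73,GZ94}. Our treatment
of plug-in CCA is an elementary instance of that theory. Ridge-regularized CCA
goes back to \citet{V76}. Consistency of regularized CCA was shown for
functional data by \citet{LMS93} and for kernel methods by \citet{FBG07}, and
\citet{L26} studies regularized CCA tests in high dimensions. These analyses
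concern independent observations, which the rows of an adjacency matrix are
not.

Closest in spirit to our key lemma is the work of \citet{C26}, who bounds the
distance between a ridge-regularized projection built from a noisy matrix and
the projection onto the span of the signal. There, the noise is Gaussian and
the signal has full column rank, while our signal has $n$ columns and rank $d$.
The tools in our lemma are standard. The formula for the minimum of the ridge
objective is well known \citep[see, e.g.,][]{ZK13}, and bounding that minimum by
inserting the noiseless solution is a basic device in the theory of Tikhonov
regularization \citep{EHN96}. What we add is the observation that these tools
suffice for the network problem.

Finally, the deterministic part of our group LASSO proof is the usual argument
\citep{BvdG11,LPGT11}, also followed by \citet{FL25}. Only the probabilistic
part is simplified.

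\subsection{Roadmap and Notation}

Section~\ref{sec:setup} defines the model and the estimators,
Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion}
discusses their scope. Proofs are given in the appendices.

Let $[n]=\{1,\dots,n\}$. For a matrix $G$, the vector $G_i$ is its $i$-th row
written as a column, $G_{\cdot k}$ is its $k$-th column and $\col(G)$ is its
column space. The Euclidean and spectral norms are both written $\|\cdot\|$,
the Frobenius norm is $\|\cdot\|_F$, and $\|G\|_{\tti}=\max_i\|G_i\|$. Thus
$\|G\|\le\sqrt n\|G\|_{\tti}$ when $G$ has $n$ rows. The centering matrix
$M=I-\mathbf 1\mathbf 1^\top/n$ is an orthogonal projection. The symbols $O_P$
and $o_P$ have their usual meanings as $n\to\infty$.

\section{Setup and Methodology} \label{sec:setup}

The model and all four methods in this section are those of \citet{FL25}. We
observe a symmetric, possibly weighted, adjacency matrix $A\in\R^{n\times n}$
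and covariates $Z\in\R^{n\times p}$. The latent positions are the rows of
$X\in\R^{n\times d}$, with $d$ fixed, and the edge noise is
\begin{equation*}
N=A-XX^\top .
\end{equation*}
In an RDPG, the entries of $N$ above the diagonal are independent and centered
given $X$, but we will use only a bound on $\|N\|$. An estimate of $X$ is
denoted by $\Xhat\in\R^{n\times d}$.

\subsection{Model-Free Approach}

For matrices $G$ and $H$ with $n$ rows, put $\St_{G,H}=G^\top MH/n$ and
$\St_G=\St_{G,G}$. The oracle CCA matrix and coefficient are
\begin{equation*}
\CCA(X,Z)=\St_X^{-1/2}\St_{X,Z}\St_Z^{-1/2},
\qquad \rho_{X,Z}=\|\CCA(X,Z)\| .
\end{equation*}
Replacing $X$ by $\Xhat$ gives the plug-in coefficient $\rho_{\Xhat,Z}$. For
$\gamma>0$, the full-network versions are
\begin{equation*}
\CCA_\gamma(A,Z)=\big(\St_A+\gamma I\big)^{-1/2}\St_{A,Z}\St_Z^{-1/2},
\qquad \rho^{(\gamma)}_{A,Z}=\|\CCA_\gamma(A,Z)\| .
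\end{equation*}
When a required inverse does not exist, the coefficient may be given any value.
This will happen with probability tending to zero.

\subsection{Model-Based Approach}

The regression methods are intended for the linear model
\begin{equation} \label{eq:model}
X=ZB+E,
\end{equation}
with coefficients $B\in\R^{p\times d}$ and errors $E\in\R^{n\times d}$. Here $p$
may grow with $n$. Given penalties $\alpha,\alpha_1,\dots,\alpha_d>0$, the group
LASSO estimate $\Bhat$ is any minimizer of
\begin{equation} \label{eq:glasso}
\frac1{nd}\|\Xhat-Z\beta\|_F^2+\frac{\alpha}{\sqrt d}\sum_{j=1}^p\|\beta_j\|
\end{equation}
over $\beta\in\R^{p\times d}$, and the ridge estimates are
\begin{equation} \label{eq:ridge}
\hat b^{(k)}=\left(\frac1nZ^\top Z+\alpha_kI\right)^{-1}
\frac1nZ^\top\Xhat_{\cdot k},\qquad k\in[d].
\end{equation}
For an orthogonal matrix $Q$, the oracle estimate $\tilde b^{(k)}_Q$ is given by
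Equation~\eqref{eq:ridge} with $XQ$ in place of $\Xhat$.

\section{Main Results} \label{sec:results}

Each of our results draws on some of the following conditions, in which
$\eta_n$ and $\xi_n$ are deterministic non-negative sequences. They are
contained in Assumptions 1, 2 and 4 of \citet{FL25}, respectively.

\begin{assumption} \label{as:spectral}
The edge noise satisfies $\|N\|=O_P(\eta_n)$.
\end{assumption}

\begin{assumption} \label{as:tti}
For some sequence of random orthogonal matrices $Q\in\R^{d\times d}$, the error
$\Delta=\Xhat-XQ$ satisfies $\|\Delta\|_{\tti}=O_P(\xi_n)$.
\end{assumption}

\begin{assumption} \label{as:invertible}
The pairs $(X_i,Z_i)$ are i.i.d.\ from a fixed distribution on
$\R^d\times\R^p$ with finite second moments, and the covariance matrices
$\Sigma_X$ of $X_1$ and $\Sigma_Z$ of $Z_1$ are invertible.
\end{assumption}

Throughout, $\lambda$ denotes the smallest eigenvalue of $\St_X$.

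\subsection{Results for CCA-Based Approaches}

We begin with the main theorem.

\begin{theorem} \label{thm:fullnet}
Whenever $\St_X$ and $\St_Z$ are invertible, it holds for every $\gamma>0$ that
\begin{equation} \label{eq:fullnet:det}
\left|\rho^{(\gamma)}_{A,Z}-\rho_{X,Z}\right|
\le\frac{\|A-XX^\top\|}{\sqrt{\gamma n}}+\frac{2\gamma}{n\lambda^2}.
\end{equation}
Consequently, under Assumptions~\ref{as:spectral} and~\ref{as:invertible}, for
any positive sequence $\gamma=\gamma_n$,
\begin{equation} \label{eq:fullnet:rate}
\left|\rho^{(\gamma)}_{A,Z}-\rho_{X,Z}\right|
=\Op{\frac{\eta_n}{\sqrt{\gamma n}}+\frac{\gamma}{n}}.
\end{equation}
\end{theorem}
Appendix~\ref{apx:fullnet} contains the proof.

\begin{corollary}
Under Assumptions~\ref{as:spectral} and~\ref{as:invertible}, if
$\eta_n^2/n=o(\gamma)$ and $\gamma=o(n)$, then
$|\rho^{(\gamma)}_{A,Z}-\rho_{X,Z}|=o_P(1)$.
\end{corollary}

\begin{remark}
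Theorem~3.13 of \citet{FL25} has the same hypotheses as
Equation~\eqref{eq:fullnet:rate}, together with $\eta_n=o(n)$, $\gamma=O(n)$ and
their Assumption~3, which bounds matrices of the form $W^\top NV$ at a rate
$\zeta_n=o(n)$. Its conclusion is Equation~\eqref{eq:fullnet:rate} with a
further term $\zeta_n/n^{3/2}$. It is therefore implied by
Theorem~\ref{thm:fullnet}.
\end{remark}

\begin{remark}
Neither term can be dropped from Equation~\eqref{eq:fullnet:det}. Take $d=p=1$,
let $x,z\in\R^n$ be centered and orthonormal, and set $X=\sqrt n\,x$ and
$N=\eta zz^\top$ with $\eta\ge0$, so that $\lambda=1$. The left-hand side equals
$\eta/\sqrt{\eta^2+\gamma n}$ when $Z=z$, and $1-(1+\gamma/n)^{-1/2}$ when $Z=x$.
\end{remark}

The next result is Theorem~3.12 of \citet{FL25}, with the rate made explicit.

\begin{theorem} \label{thm:plugin}
Under Assumptions~\ref{as:tti} and~\ref{as:invertible} with $\xi_n=o(1)$, we have
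$|\rho_{\Xhat,Z}-\rho_{X,Z}|=O_P(\xi_n)=o_P(1)$.
\end{theorem}
See Appendix~\ref{apx:plugin} for the proof.

\subsection{Model-Based Approaches}

\subsubsection{Ridge regression}

\begin{theorem} \label{thm:ridge}
Let $\alpha_*=\min_k\alpha_k$. With $Q$ and $\Delta$ as in
Assumption~\ref{as:tti},
\begin{equation*}
\max_{k\in[d]}\left\|\hat b^{(k)}-\tilde b^{(k)}_Q\right\|
\le\frac{\|\Delta\|_{\tti}}{\alpha_*}
\min\left\{\frac{\sqrt{\alpha_*}}2,\frac{\|Z\|}{\sqrt n}\right\}.
\end{equation*}
This is $O_P(\xi_n/\alpha_*)$ if either $\alpha_*=O(1)$ or $\|Z\|=O_P(\sqrt n)$.
\end{theorem}
The proof is in Appendix~\ref{apx:ridge}.

\begin{remark}
Theorem~3.4 of \citet{FL25} asserts the rate $\xi_n/\alpha_*$ for sub-gamma
covariates without either of the last two conditions. Some condition is needed.
Let $d=1$ and $p=\alpha_1=n$, let $X$ consist of independent random signs, and
let every column of $Z$ equal $X$. Take $A=XX^\top$ and $\Xhat=(1+\xi_n)X$ with
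$\xi_n>0$. For both $Q=1$ and $Q=-1$, we have $\Xhat-XQ=cX$ with $c\ge\xi_n$.
Hence $\hat b^{(1)}-\tilde b^{(1)}_Q=c\mathbf 1/(2n)$ has norm at least
$\xi_n/(2\sqrt n)$, which is not $O(\xi_n/n)$.
\end{remark}

\subsubsection{LASSO}

\begin{definition}
A centered random variable $Y$ is $(\nu,b)$-sub-gamma, where $\nu,b>0$, if
$\log\E e^{tY}\le\nu t^2/(2-2b|t|)$ whenever $|t|<1/b$.
\end{definition}

\begin{definition} \label{def:phi}
For $S\subseteq[p]$, the compatibility constant $\phi_S$ is the infimum of
\begin{equation*}
\frac{\sqrt{|S|}\,\|Z\beta\|_F}{\sqrt n\sum_{j\in S}\|\beta_j\|}
\end{equation*}
over non-zero $\beta\in\R^{p\times d}$ with
$\sum_{j\notin S}\|\beta_j\|\le3\sum_{j\in S}\|\beta_j\|$.
\end{definition}

The following is Theorem~3.8 of \citet{FL25}.

\begin{theorem} \label{thm:lasso}
Suppose that Assumption~\ref{as:tti} and Equation~\eqref{eq:model} hold, where
$Z$ and $E$ are independent and each has i.i.d.\ rows. Let every $E_{1k}$ be
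$(\nu,b)$-sub-gamma and every $Z_{1j}^2-\E Z_{1j}^2$ be $(\nu_Z,b_Z)$-sub-gamma.
Assume that $\log(pd)=o(n)$ and $m=\sup_n\max_j\E Z_{1j}^2<\infty$. Let $S$ index
the non-zero rows of $B$, and put $L=\log\max\{pd,n\}$.

For each $\epsilon>0$ there are constants $\kappa_\epsilon,n_\epsilon>0$ such
that, if $n\ge n_\epsilon$ and
$\alpha\ge2\kappa_\epsilon\max\{\xi_n/\sqrt d,L/\sqrt n\}$, then with probability
at least $1-5\epsilon$,
\begin{equation} \label{eq:lasso:oracle}
\frac1{nd}\left\|Z(\Bhat-BQ)\right\|_F^2
+\frac{\alpha}{\sqrt d}\sum_{j=1}^p\left\|\Bhat_j-Q^\top B_j\right\|
\le\frac{4\alpha^2|S|}{\phi_S^2}.
\end{equation}
Further, let $\omega_n\to\infty$ and
$r_n=\max\{\omega_n\xi_n/\sqrt d,L/\sqrt n\}$. If $\phi_S^{-1}=O_P(1)$, then some
choice of $\alpha=O(r_n)$ gives
\begin{equation} \label{eq:lasso:rate}
\frac1{\sqrt d}\sum_{j=1}^p\left\|\Bhat_j-Q^\top B_j\right\|=O_P(|S|r_n).
\end{equation}
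\end{theorem}
We prove this in Appendix~\ref{apx:lasso}.

\section{Discussion and Conclusion} \label{sec:conclusion}

A CCA coefficient is the largest length of the image of a unit vector. To
compare two coefficients, it is thus enough to compare lengths one vector at a
time. This is why the two CCA matrices in Theorem~\ref{thm:fullnet} never have
to be aligned, or even given the same number of rows.

Since Equation~\eqref{eq:fullnet:det} is deterministic, it permits dependent
edges, and covariates that are computed from the network itself. The latter
possibility was raised in Remark~2.1 of \citet{FL25}. The bound also has no
explicit dependence on $d$ or $p$. It does require $\St_Z$ to be invertible, and
it compares two sample quantities. Whether $\rho_{X,Z}$ is close to its
population value when $p$ is large is a separate question, which we have not
addressed.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:fullnet}} \label{apx:fullnet}

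Let $\Pi$ be the orthogonal projection onto $\col(MX)$, and define
\begin{equation*}
K=AMA+\gamma nI \quad\text{and}\quad T=K^{-1/2}AM .
\end{equation*}
The following lemma shows that $T$ and $\Pi$ have nearly the same effect on
lengths.

\begin{lemma} \label{lem:length}
If $\gamma>0$ and $\lambda>0$, then for every unit vector $y\in\R^n$,
\begin{equation*}
\big|\|Ty\|-\|\Pi y\|\big|
\le\frac{\|N\|}{\sqrt{\gamma n}}+\frac{2\gamma}{n\lambda^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Since $TT^\top=I-\gamma nK^{-1}$, we have $\|T\|\le1$. The left-hand side is
therefore at most one, and we may assume that $\|N\|^2\le\gamma n$. Write
$y=w+z$ with $w=\Pi y$.

Because $X^\top Mz=0$, we have $AMz=NMz$. As $K\succeq\gamma nI$, this gives
\begin{equation} \label{eq:z}
\|Tz\|\le\frac{\|N\|}{\sqrt{\gamma n}} .
\end{equation}

Next, write $w=MXa$ and set $u=MX(n\St_X)^{-1}a$. Then $X^\top u=a$, so that
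\begin{equation} \label{eq:u}
MAu=w+MNu
\quad\text{and}\quad
\|u\|^2=a^\top(n\St_X)^{-1}a
\le\frac{a^\top(n\St_X)a}{(n\lambda)^2}=\frac{\|w\|^2}{(n\lambda)^2}.
\end{equation}
Expanding the squares on both sides verifies the ridge regression identity
\begin{equation*}
\|w\|^2-\|Tw\|^2+\|K^{1/2}u-Tw\|^2=\|w-MAu\|^2+\gamma n\|u\|^2 .
\end{equation*}
Using $\|Tw\|\le\|w\|$, followed by this identity and Equation~\eqref{eq:u},
\begin{equation*}
\|w\|\big(\|w\|-\|Tw\|\big)\le\|w\|^2-\|Tw\|^2
\le\big(\|N\|^2+\gamma n\big)\|u\|^2\le\frac{2\gamma}{n\lambda^2}\|w\|^2 .
\end{equation*}
Since $\|w\|\le1$, it follows that $0\le\|w\|-\|Tw\|\le2\gamma/(n\lambda^2)$.
Combining this with $\big|\|Ty\|-\|Tw\|\big|\le\|Tz\|$ and Equation~\eqref{eq:z}
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fullnet}]
The columns of $U_X=MX(n\St_X)^{-1/2}$ and $U_Z=MZ(n\St_Z)^{-1/2}$ are
orthonormal bases of $\col(MX)$ and $\col(MZ)$. Since $K=n(\St_A+\gamma I)$ and
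$M^2=M$, the definitions read
\begin{equation*}
\CCA_\gamma(A,Z)=TU_Z \quad\text{and}\quad \CCA(X,Z)=U_X^\top U_Z .
\end{equation*}
Thus $\rho^{(\gamma)}_{A,Z}$ and $\rho_{X,Z}$ are the maxima of $\|Ty\|$ and of
$\|U_X^\top y\|=\|\Pi y\|$, respectively, over unit vectors $y\in\col(MZ)$.
Lemma~\ref{lem:length} now gives Equation~\eqref{eq:fullnet:det}.

Under Assumption~\ref{as:invertible}, the law of large numbers gives
$\St_X\to\Sigma_X$ and $\St_Z\to\Sigma_Z$ in probability. Hence, with probability
tending to one, both matrices are invertible and
$\lambda\ge\lambda_{\min}(\Sigma_X)/2>0$. Equation~\eqref{eq:fullnet:rate} then
follows from Assumption~\ref{as:spectral}.
\end{proof}

\section{Proof of Theorem~\ref{thm:plugin}} \label{apx:plugin}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
As above, we may restrict attention to the event that $\St_Z$ is invertible and
$\lambda\ge\lambda_{\min}(\Sigma_X)/2$. Then
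$\delta=\|\Delta\|_{\tti}/\sqrt\lambda=O_P(\xi_n)$, so we may also assume that
$\delta<1$. For non-zero $a\in\R^d$, the vectors $x=MXQa$ and $\hat x=M\Xhat a$
satisfy
\begin{equation*}
\|\hat x-x\|\le\sqrt n\|\Delta\|_{\tti}\|a\|
=\delta\sqrt{n\lambda}\,\|a\|\le\delta\|x\| .
\end{equation*}
In particular $\hat x\ne0$, which shows that $\St_{\Xhat}$ is invertible.
Moreover,
\begin{equation*}
\left\|\frac{\hat x}{\|\hat x\|}-\frac{x}{\|x\|}\right\|
\le\frac{\big|\|x\|-\|\hat x\|\big|+\|\hat x-x\|}{\|x\|}\le2\delta .
\end{equation*}
Now $\rho_{X,Z}=\|U_Z^\top U_X\|=\max_{a\ne0}\|U_Z^\top x\|/\|x\|$, and likewise
$\rho_{\Xhat,Z}=\max_{a\ne0}\|U_Z^\top\hat x\|/\|\hat x\|$. Since $\|U_Z\|=1$, the
two maxima differ by at most $2\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ridge}} \label{apx:ridge}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
With $W=Z/\sqrt n$, Equation~\eqref{eq:ridge} gives
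\begin{equation*}
\hat b^{(k)}-\tilde b^{(k)}_Q
=\left[(W^\top W+\alpha_kI)^{-1}W^\top\right]\frac{\Delta_{\cdot k}}{\sqrt n}.
\end{equation*}
The matrix in brackets has singular values $s/(s^2+\alpha_k)$, where $s$ runs
over the singular values of $W$. Each is at most both $1/(2\sqrt{\alpha_*})$ and
$\|W\|/\alpha_*$. Finally, $\|\Delta_{\cdot k}\|/\sqrt n\le\|\Delta\|_{\tti}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lasso}} \label{apx:lasso}

Define
\begin{equation*}
R=\Xhat-ZBQ=EQ+\Delta
\quad\text{and}\quad
\Lambda=\frac2{n\sqrt d}\max_{j\in[p]}\left\|R^\top Z_{\cdot j}\right\| .
\end{equation*}
We first bound $\Lambda$. Normalizing the columns of $Z$ makes it unnecessary to
control their individual entries.

\begin{lemma} \label{lem:Lambda}
In the setting of Theorem~\ref{thm:lasso}, let
$C=\sqrt{m+\nu_Z/(2b_Z)+2b_Z}$. With probability tending to one,
\begin{equation*}
\Lambda\le2C\left(\frac{4bL}{\sqrt n}+\frac{\|\Delta\|_{\tti}}{\sqrt d}\right).
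\end{equation*}
\end{lemma}

\begin{proof}
A $(\nu,b)$-sub-gamma variable $Y$ has $\log\E e^{tY}\le\nu t^2$ for
$|t|\le1/(2b)$. Applying this to the centered squares of the covariates with
$t=1/(2b_Z)$, Markov's inequality gives
\begin{equation*}
\mathbb P\left[\|Z_{\cdot j}\|^2>C^2n\right]
\le\exp\left\{n\nu_Zt^2-nt(C^2-m)\right\}=e^{-n}.
\end{equation*}
Now condition on $Z$. If $Z_{\cdot j}\neq0$, then $a=Z_{\cdot j}/\|Z_{\cdot j}\|$
has $|a_i|\le1$ and $\sum_ia_i^2=1$. By independence,
$\log\E[e^{ta^\top E_{\cdot k}}\mid Z]\le\nu/(4b^2)$ for $t=\pm1/(2b)$. Hence
\begin{equation*}
\mathbb P\left[|Z_{\cdot j}^\top E_{\cdot k}|>4bL\|Z_{\cdot j}\|\right]
\le2e^{\nu/(4b^2)}e^{-2L}.
\end{equation*}
The union of all these events over $j\in[p]$ and $k\in[d]$ has probability at
most $pe^{-n}+2e^{\nu/(4b^2)}/n=o(1)$. Outside this union, for every $j$,
\begin{equation*}
\|R^\top Z_{\cdot j}\|\le\|E^\top Z_{\cdot j}\|+\|\Delta\|\|Z_{\cdot j}\|
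\le\left(4bL\sqrt d+\sqrt n\|\Delta\|_{\tti}\right)C\sqrt n . \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
We claim that Equation~\eqref{eq:lasso:oracle} holds whenever
$\alpha\ge2\Lambda$. Put $H=\Bhat-BQ$ and
\begin{equation*}
f=\frac{\|ZH\|_F^2}{nd},\qquad
h=\frac1{\sqrt d}\sum_{j\in S}\|H_j\|,\qquad
h'=\frac1{\sqrt d}\sum_{j\notin S}\|H_j\| .
\end{equation*}
The claim is trivial if $H=0$ or $\phi_S=0$, so suppose otherwise. Comparing the
objective in Equation~\eqref{eq:glasso} at $\Bhat$ and at $BQ$, whose rows vanish
outside $S$,
\begin{equation*}
f\le\frac2{nd}\sum_{j=1}^pH_j^\top R^\top Z_{\cdot j}+\alpha(h-h')
\le\frac\alpha2(h+h')+\alpha(h-h').
\end{equation*}
That is, $2f+\alpha h'\le3\alpha h$. In particular $h'\le3h$, and
Definition~\ref{def:phi} yields $h\le\sqrt{|S|f}/\phi_S$. Therefore
\begin{equation*}
2f+\alpha(h+h')\le4\alpha h\le\frac{4\alpha\sqrt{|S|f}}{\phi_S}
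\le f+\frac{4\alpha^2|S|}{\phi_S^2},
\end{equation*}
and subtracting $f$ proves the claim.

Given $\epsilon$, Assumption~\ref{as:tti} supplies $c_\epsilon$ such that
$\|\Delta\|_{\tti}\le c_\epsilon\xi_n$ with probability at least $1-\epsilon$ for
all large $n$. Take $\kappa_\epsilon=2C(4b+c_\epsilon)$. By
Lemma~\ref{lem:Lambda}, we then have $\alpha\ge2\Lambda$ with probability at
least $1-2\epsilon$ for all large $n$, which proves the first assertion.

For the second, take $\alpha=4C(4b+1)r_n$. With probability tending to one,
$\|\Delta\|_{\tti}\le\omega_n\xi_n$ and the bound of Lemma~\ref{lem:Lambda} holds,
so that $\alpha\ge2\Lambda$. Dividing Equation~\eqref{eq:lasso:oracle} by $\alpha$
and using $\phi_S^{-1}=O_P(1)$ gives Equation~\eqref{eq:lasso:rate}.
\end{proof}

\end{document}
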